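# Sharp Attack Thresholds for System Identification from Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of a partially observed linear system that an adaptive adversary attacks with probability $p$ at each time, through an unknown channel of dimension $e$. Existing guarantees for the full Markov parameter matrix need $p$ to vanish with the target error. We show that the tolerable probability is governed by an integer $\kappa$, the width of the attack channel. If $p<1/(\kappa+1)$, the transfer function is recovered exactly in finite time, without stability or any bound on the attacks. The threshold is sharp for every $\kappa$. It equals $1/2$ for every left-invertible channel, and hence for almost every system with at least $e$ outputs, whatever its order. We then show that if the system is stable and admits an unknown-input observer, one linear program recovers the Markov parameter matrix to accuracy $\epsilon$ for every $p<1/2$. Its sample size is polylogarithmic in $1/\epsilon$ and exponential only in $pe$, which is unavoidable.

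## I. Introduction

A model learned from operating data can be corrupted by anyone who is able to disturb the plant while the data are collected. A standard formulation lets an adversary act at random times, each with probability $p$, and choose the disturbance with full knowledge of the past. If the state is measured, non-smooth estimators recover the system exactly under suitable excitation conditions [5], and they do so against adversarial values for every $p<1/2$ [6].

Partial observation is harder, because a single attack contaminates all later outputs. Least squares handles independent or predictable disturbances [7]–[9]. Kim and Lavaei [1] gave the first guarantee under arbitrary attacks. For $p<1/(4k-2)$, their $\ell_1$-norm estimator finds the first $2k$ Markov parameters exactly if $A^{2k-1}=0$, and otherwise up to an error proportional to $\|A^{2k-1}\|_2$. Thus a fixed $p$ leaves an error bound that more data cannot reduce. The same trade-off appears in [2] and, for nonlinear systems, in [3].

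The closest work on non-vanishing $p$ is [2, Sec. III-B] and [4], where the attack enters through a matrix $E$ with $e$ columns. These papers assume that $E$ and the observation matrix $C$ are known, that $CE$ has full column rank, and that its range meets the range of $[CAE\ \cdots\ CA^{s-1}E]$ only at zero. For generic matrices, this requires at least $se$ outputs. They recover a linear image of the Markov parameter matrix with error of order $(\rho/(1-p))^s$, where $\rho$ is the decay rate of $A$.

In this paper, we ask which attack probabilities allow recovery of the whole system when $C$ and $E$ are unknown. We introduce the *attack width* $\kappa$ and prove that:

1. the transfer function is recovered exactly whenever $p<1/(\kappa+1)$, by an estimator that knows only a bound on the order (Theorem 1);
2. this threshold is sharp. It is exactly $1/2$ for every left-invertible channel, $1/(e+1)$ for almost every single-output system, and $1/(\ell+1)$ for unrestricted attacks, where $\ell$ is the observability index (Theorem 2 and Corollary 1);
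3. for stable systems with an unknown-input observer, which include almost all stable systems with more than $e$ outputs, a weighted $\ell_1$-norm estimator attains error $\epsilon$ from $\mathrm{polylog}(1/\epsilon)$ samples for every $p<1/2$ (Theorem 3).

The positive results rest on two inequalities that limit how well a causal adversary can cancel a random signal (Lemmas 4 and 6). Neither depends on the order, delays or zeros of the channel.

Sections II and III contain the preliminaries and the model. Section IV establishes the threshold, and Section V analyzes the weighted estimator. Section VI passes to the Hankel matrix, Section VII gives two examples, and Section VIII concludes.

**Notation.** We write $q=1-p$. A sequence $(s_t)_{t\ge0}$ is identified with the power series $\sum_ts_t\zeta^t$, so that filters act by multiplication. The field of rational functions is $\mathbb R(\zeta)$. We write $\|x\|_\Sigma=(x^T\Sigma x)^{1/2}$, and $\|\cdot\|_{\max}$ for the largest absolute entry. The unit vectors are $\mathbf e_i$. The notation $O(\cdot)$ hides absolute constants.

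## II. Preliminaries

We first isolate what an adversary can do to a signal that it knows in advance.

**Definition 1 (Causal correction).** Let $v$ be a random vector that is measurable with respect to a $\sigma$-field $\mathcal G$. Let $\mathcal S_0,\dots,\mathcal S_{K-1}$ be fixed subspaces, and let $\xi_0,\dots,\xi_{K-1}$ be independent Bernoulli($p$) variables that are independent of $\mathcal G$. A *causal correction* of $v$ is a vector
$$z=v+\sum_{\tau=0}^{K-1}\xi_\tau h_\tau,$$
where $h_\tau\in\mathcal S_\tau$ is measurable with respect to $\mathcal G$ and $\xi_0,\dots,\xi_{\tau-1}$.

The next two lemmas are standard, and Appendix A derives them. For a nonzero real polynomial $f$, let $\mathfrak m(f)$ be the geometric mean of $|f|$ on the unit circle.

**Lemma 1.** *(a) Any $L$ consecutive values of stationary unit-variance white noise filtered by $f$ have a covariance matrix of determinant at least $\mathfrak m(f)^{2L}$. (b) If $|f|\le Z$ on the unit disk, then its coefficients satisfy $|f_j|\le2^jZ^{2/3}\mathfrak m(f)^{1/3}$.*

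**Lemma 2.** *Let $p<1/2$. Suppose that $X_t\in[0,b]$ is determined by the past, and that $\xi_t$ is Bernoulli($p$) and independent of the past. For a fixed finite horizon, with probability at least $1-\exp(-x)$,*
$$\sum_t(1-2\xi_t)X_t\ge\frac{1-2p}{2}\sum_tX_t-\frac{bx}{1-2p}.$$

## III. Problem Formulation

We observe $(u_t,y_t)$ for $t=0,\dots,T-1$ from the system
$$x_{t+1}=Ax_t+Bu_t+Ew_t,\qquad y_t=Cx_t+Du_t,\tag{1}$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, $y_t\in\mathbb R^r$, and $w_t\in\mathbb R^e$ with $1\le e\le n$. All five matrices are unknown. The model of [1] is the case $E=I_n$. Except in Theorem 2, the inputs are independent $N(0,\gamma^2I_m)$ vectors.

**Assumption 1 (Probabilistic attack).** We have $w_t=\xi_tb_t$, where the $\xi_t$ are independent Bernoulli($p$) variables with $0<p<1$. The vector $b_t$ is any measurable function of $u_0,\dots,u_t$, of $\xi_0,\dots,\xi_{t-1}$, and of the adversary's private randomness $\omega$, which includes $x_0$. The sequence $(\xi_t)$, the variable $\omega$, and the learner's randomness are mutually independent.

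The adversary therefore knows the system, the state and the current input, but not its future attack times. We set $\mathcal F_t=\sigma\{\omega,u_s,\xi_s:s<t\}$, so that $x_t$ is $\mathcal F_t$-measurable.

The transfer functions from the input and from the attack are
$$G=D+\zeta C(I-\zeta A)^{-1}B,\qquad H=\zeta C(I-\zeta A)^{-1}E.$$
Our target is $G$. Its first $2k$ coefficients form the Markov parameter matrix of [1],
$$G_k^*=[D\ \ CB\ \ \cdots\ \ CA^{2k-2}B].$$

**Definition 2 (Attack width).** The *width* of a polynomial row $\psi\in\mathbb R[\zeta]^{1\times r}$ is the dimension over $\mathbb R$ of $\{\psi Hw:w\in\mathbb R^e\}$. The *attack width* $\kappa$ is the least positive integer such that the rows of width at most $\kappa$ span $\mathbb R(\zeta)^{1\times r}$.

In other words, the outputs can be filtered invertibly so that each filtered output feels at most $\kappa$ attack directions. Such filters are the residual generators of fault detection [10]. Our estimators do not need to know them.

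Let $\mathcal O_j$ be the matrix that stacks $C,CA,\dots,CA^{j-1}$, with $\mathcal O_0=0$. The observability index $\ell$ is the least $j\ge1$ with $\operatorname{rank}\mathcal O_j=\operatorname{rank}\mathcal O_{j+1}$. The rank of $H$ is taken over $\mathbb R(\zeta)$, and the channel is *left-invertible* if this rank is $e$.

**Lemma 3.** *We have*
$$\kappa\le\min\{\ell,\ 1+e-\operatorname{rank}H\}.$$
*Moreover, the rows of width at most $\kappa$ and degree at most $n$ span $\mathbb R(\zeta)^{1\times r}$.*

*Proof.* See Appendix B. ∎

The number $e-\operatorname{rank}H$ counts the independent attack signals that leave no trace on the output (compare [11]). If there are none, then $\kappa=1$.

## IV. Exact Recovery and the Sharp Threshold

### A. Exact Recovery below the Threshold

Consider pairs $(\chi,Q)$, where $\chi$ is a scalar polynomial with $\chi(0)=1$, $Q$ is an $r\times m$ polynomial matrix, and both have degree at most $n$. A pair *fits* an interval $\mathcal I\subseteq[n,T)$ if
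$$(\chi y)_t=(Qu)_t\quad\text{for all }t\in\mathcal I.\tag{2}$$
The *longest-fit estimator* finds a longest interval that some pair fits, and returns $\hat G=Q/\chi$ for any such pair. This takes at most $T^2$ systems of linear equations. An upper bound on the order may be used in place of $n$, since padding the state changes neither $G$ nor $H$.

The true model fits a given interval of length $L$ with probability at least of order $q^L$. For a false model to fit, the adversary must cancel the random difference between the two responses throughout the interval.

Counting degrees of freedom does not settle this comparison. Near the threshold the adversary controls $\kappa/(\kappa+1)$ scalars per step on average. It may also spend an attack on distant outputs and repair the side effects later. The next lemma covers all such strategies.

**Lemma 4 (Exact cancellation).** *Let $\mathcal S$ be a real vector space of scalar power series with $\dim\mathcal S\le\kappa$. Identify $\mathbb R^K$ with the series modulo $\zeta^K$, and let $\mathcal S_\tau=\zeta^\tau\mathcal S\bmod\zeta^K$. Suppose that some $L$ coordinates of $v\in\mathbb R^K$ have a joint density. If $p\le1/(\kappa+1)$, then every causal correction $z$ of $v$ satisfies*
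$$\mathbb P(z=0)\le\Big(\frac{\kappa}{\kappa+1}\Big)^L.$$

*Proof.* See Appendix C. ∎

There is a continuum of false models, but the beginning of an interval selects one of them. This is a persistency of excitation argument in the spirit of [12]. Put
$$L_0=n+m(2n+1),\qquad L_1=L_0+3n.$$

**Lemma 5.** *Almost surely, the following holds for all $s\ge n$ and $L\ge L_0$. If $(\chi,Q)$ fits $[s,s+L)$ and $(\chi',Q')$ fits $[s,s+L_0)$, then $Q/\chi=Q'/\chi'$, and $(\chi',Q')$ also fits $[s,s+L)$.*

*Proof.* See Appendix D. ∎

**Theorem 1.** *Suppose that Assumption 1 holds with $p<1/(\kappa+1)$. For every integer $L\ge L_1$, the longest-fit estimator satisfies*
$$\mathbb P(\hat G\ne G)\le T\Big(\frac{\kappa}{\kappa+1}\Big)^{L-L_1}+\exp\Big(-\Big\lfloor\frac{T}{L+n}\Big\rfloor q^{L+n}\Big).\tag{3}$$
*In particular, $\hat G=G$ with probability at least $1-\delta$ once $T\ge(2^{mn}/\delta)^c$, where $c$ depends only on $p$ and $\kappa$.*

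*Proof.* Let $\chi^*=\det(I-\zeta A)$ and $Q^*=\chi^*G$. The polynomials $\chi^*$, $Q^*$ and $\chi^*H$ have degree at most $n$. The polynomial $\chi^*C(I-\zeta A)^{-1}x_0$ has degree less than $n$. Hence $(\chi^*,Q^*)$ satisfies (2) at any $t\ge n$ with $\xi_{t-n}=\dots=\xi_{t-1}=0$.

Split $[0,T)$ into blocks of length $L+n$. The last $L$ times of an attack-free block form a fitted interval. The second term in (3) bounds the probability that there is no such block.

It remains to bound, for each $s$, the probability that $[s,s+L)$ is fitted by a pair with $Q/\chi\ne G$. Let $(\chi',Q')$ be the pair of least coefficient norm that fits $[s,s+L_0)$, if one exists. It is $\mathcal F_{s+L_0}$-measurable. By Lemma 5, the event in question requires that $G'=Q'/\chi'\ne G$ and that $(\chi',Q')$ fits $[s,s+L)$.

Condition on $\mathcal F_{s+L_0}$ and suppose that $G'\ne G$. Let $u^+,w^+,y^+$ be the signals from time $s+L_0$ on, reindexed from zero, and put $K=L-L_0$. The dynamics and the continued fit give, respectively,
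$$y^+=f+Gu^++Hw^+,\qquad y^+\equiv f'+G'u^+\pmod{\zeta^K},$$
where the series $f$ and $f'$ are fixed by the conditioning.

By Lemma 3, some row $\psi$ of width at most $\kappa$ and degree at most $n$ has $\psi(G-G')\ne0$. Subtracting the two relations and multiplying by $\psi$ yields
$$\underbrace{\psi(f-f')+\psi(G-G')u^+}_{v}+\sum_{\tau<K}\zeta^\tau\psi Hw^+_\tau\equiv0\pmod{\zeta^K}.\tag{4}$$

The row $\chi^*\chi'\psi(G-G')$ is a nonzero polynomial of degree at most $3n$. So the first nonzero coefficient of $\psi(G-G')$ has an index $j\le3n$. For $t\ge j$, the coordinate $v_t$ is a nonzero linear function of $u^+_{t-j}$ plus a function of earlier inputs. Therefore $v_j,\dots,v_{K-1}$ have a joint density.

The left side of (4) is a causal correction of $v$, with $\mathcal S=\{\psi Hw:w\in\mathbb R^e\}$ and with $\mathcal G$ generated by $u^+$. Since $K-j\ge L-L_1$, Lemma 4 bounds the probability of (4) by $(\kappa/(\kappa+1))^{L-L_1}$. A union bound over $s$ proves (3).

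Finally, $q>\kappa/(\kappa+1)$, so we may choose $a$ with
$$\frac1{\log(1+1/\kappa)}<a<\frac1{\log(1/q)}.$$
Take $L=\lceil a\log T\rceil$. If $c$ is large, then $L\ge L_1$ and $T\ge L+n$. The right side of (3) is then at most
$$2^{L_1}T^{-a_1}+\exp\big(-T^{a_2}q^{n+1}/(2L+2n)\big),$$
where $a_1,a_2>0$ depend only on $p$ and $\kappa$. Since $L_1\le7mn$, this is at most $\delta$ for large $c$. ∎

**Remark 1.** Theorem 1 allows unstable dynamics, attacks of any size, and channels with arbitrary delays and zeros. The condition $\operatorname{rank}(CE)=e$ of [2], [4] implies left invertibility. That condition alone therefore gives exact recovery of all of $G$ for every $p<1/2$.

### B. Impossibility at and above the Threshold

We call two systems *indistinguishable* if they can be attacked, under Assumption 1, so that $(u_t,y_t)_{t\ge0}$ has the same law under both for every causal input policy. The policy may be randomized and may use feedback.

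**Theorem 2.** *Suppose that one of the following holds:*

*(a) $H\ne0$ and $p\ge1/2$;*

*(b) for some $\nu\ge1$, we have $\operatorname{rank}(\mathcal O_\nu E)=\operatorname{rank}\mathcal O_\nu>\operatorname{rank}\mathcal O_{\nu-1}$ and $p\ge1/(\nu+1)$.*

*Then there is a matrix $\Delta$ such that replacing $B$ by $B+\Delta$ changes $G$ and gives an indistinguishable system. The same holds for every nonzero multiple of $\Delta$.*

*Proof.* The adversary can discard attack times at random, so we may assume that $p$ equals the stated bound. Both systems start at zero.

(a) Choose $X$ with $HX\ne0$ and let $\Delta=EX$. Attack the first system with $w_t=\xi_tXu_t$ and the second with $w_t=-\xi_tXu_t$. In both cases, the effective input matrix at each time is $B$ or $B+\Delta$, according to independent fair coins.

(b) Choose $\Delta$ with $\mathcal O_{\nu-1}\Delta=0$ and $CA^{\nu-1}\Delta\ne0$. Drive both systems by the same input. The difference of their states obeys
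$$\tilde x_{t+1}=A\tilde x_t-\Delta u_t+E(w^{(1)}_t-w^{(2)}_t).$$
By the rank condition, an attack on either system at time $t$ can enforce $\mathcal O_\nu\tilde x_{t+1}=0$. Fix a linear rule for doing so, and call such an attack a *reset*.

Since $\mathcal O_{\nu-1}\Delta=0$, the outputs agree for $\nu$ steps after the latest reset. Time $-1$ counts as a reset because $\tilde x_0=0$. Hence the outputs agree forever if consecutive resets are at most $\nu$ apart.

Define a *burst*, driven by Bernoulli($p$) coins, as follows. It opens with a reset and draws a counter uniformly from $\{1,\dots,\nu\}$. At each later time, a coin equal to one produces a reset and sets the counter to $\nu$. A coin equal to zero lowers the counter by one. The burst ends when the counter reaches zero.

If the counter is uniform, then the burst ends at the next step with probability $q/\nu=p$. It moves to each of the values $1,\dots,\nu-1$ with probability $q/\nu$, and to $\nu$ with probability $p=q/\nu$. Thus the counter remains uniform given survival, and the length of a burst is geometric with parameter $p$.

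Now concatenate independent bursts from time $-1$, each opening at the time the previous one ends. Assign them alternately to systems 1 and 2. Consecutive resets are at most $\nu$ apart, so the two systems produce the same data.

It remains to show that the adversary of either system can generate this schedule causally. It drives its own bursts with the actual variables $\xi_t$. For a burst of the other system, it takes the length to be the waiting time until the next $\xi_t=1$, which has the required geometric law. At that time it privately samples the resets of the finished burst from their conditional law given the length. It can then compute the state of the other system and perform the reset that opens its own burst.

Under both adversaries, the schedule has the same law and is independent of the learner's randomness. The data are the same function of the schedule and that randomness. ∎

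We say that a system has *threshold* $p^*$ if Theorem 1 recovers it for all $p<p^*$, while for all $p\ge p^*$ it is indistinguishable from a system with the same $A,C,D,E$ and a different $G$.

**Corollary 1.** *The threshold equals*

1. *$1/2$, if $H$ is left-invertible;*
2. *$1/(e+1)$, if $r=1$ and $\mathcal O_eE$ is nonsingular;*
3. *$1/(\ell+1)$, if $E=I_n$ and $C\ne0$.*

*Proof.* Lemma 3 gives $\kappa=1$, $\kappa\le e$ and $\kappa\le\ell$, respectively. For the converse, apply Theorem 2(a) in the first case, and Theorem 2(b) with $\nu=e$ and $\nu=\ell$ in the other two. ∎

**Remark 2.** The first case includes almost every system with $r\ge e$, because $CE$ then has full column rank. The second includes almost every single-output system. Taking $e=\kappa$ there shows that Theorem 1 is sharp for every $\kappa$ and every order $n\ge\kappa$. We do not claim that $1/(\kappa+1)$ is the threshold of every individual system.

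## V. Estimation with a Weighted $\ell_1$-norm Estimator

The longest-fit estimator tests exact equalities and waits for a long attack-free interval. We now reach the threshold $1/2$ with a linear program that does neither.

**Assumption 2 (Unknown-input observer).** There are matrices $M_1,M_2\in\mathbb R^{n\times r}$ such that $M_1CE=E$ and $F=(I-M_1C)A-M_2C$ has spectral radius less than one.

This is the classical condition for estimating the state in the presence of an unknown input [13], [14]. It holds if $\operatorname{rank}(CE)=e$ and
$$\begin{bmatrix}zI-A&-E\\C&0\end{bmatrix}$$
has full column rank for all $|z|\ge1$. Indeed, for $M_1=E(CE)^\dagger$, an unstable unobservable mode of $(C,(I-M_1C)A)$ would make this matrix lose rank. When $r>e$, almost every system satisfies both rank conditions [15].

**Assumption 3 (Stability and scale).** We know $R\ge2$ and $\rho\in(0,1)$ such that $\|A^t\|_2,\|F^t\|_2\le R\rho^t$ for all $t$. The spectral norms of $B,C,D,E,M_1,M_2$ are at most $R$, and so are $\gamma$, $1/\gamma$, $1/(1-\rho)$, $\mathbb E\|x_0\|_2$ and all $\mathbb E\|w_t\|_2$.

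The attacks thus need only a first moment, whereas they are sub-Gaussian in [1]–[4].

### A. The Estimator

Fix $k\ge1$ and $\epsilon,\delta\in(0,1)$. For a large absolute constant $c_1$, set
$$\Gamma=\frac{RTmr}{\epsilon\delta},\qquad\Lambda=c_1ek\log\Gamma,\qquad W=\exp(\Lambda),\qquad N=1+\Big\lceil\frac{3\Lambda}{1-\rho}\Big\rceil.$$
Then $N\ge2k$ and $\rho^{N-1}\le W^{-3}$. For $N\le t<T$, let $\phi_t\in\mathbb R^d$ stack $y_{t-1},\dots,y_{t-N}$ and $u_t,\dots,u_{t-N}$, where $d=N(m+r)+m$.

Since $M_1CE=E$, the attack can be eliminated from the state equation:
$$x_{t+1}=Fx_t+(I-M_1C)Bu_t+M_2(y_t-Du_t)+M_1(y_{t+1}-Du_{t+1}).$$
Iterate this identity from $x_{t-N}$ to $x_{t-1}$, and then apply (1) once. We obtain
$$y_t=\Theta^*\phi_t+CEw_{t-1}+\eta_t,\qquad\eta_t=CAF^{N-1}x_{t-N},\tag{5}$$
with $\|\Theta^*\|_{\max}\le R^8$. As in [4], each equation is corrupted by only one attack. Here past outputs accomplish this, so no separability condition is needed.

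The price is that the adversary influences the regressors and can make them badly conditioned. We therefore normalize them online. Let $\mu=(1-2p)/(8\sqrt{d\Lambda})$ and $\Sigma_N=I_d$, and define
$$\lambda_t=\min\Big\{W,\ \frac{\mu}{\|\phi_t\|_{\Sigma_t^{-1}}}\Big\},\qquad\Sigma_{t+1}=\Sigma_t+\lambda_t^2\phi_t\phi_t^T.$$
These weights adapt the uncertainty weighting of He, Zhou, Zhang and Gu [16]. Normalizing regressors before an $\ell_1$ fit was used for independent samples in [17]. The estimator is the linear program
$$\hat\Theta\in\operatorname*{arg\,min}_{\|\Theta\|_{\max}\le R^8}\ \sum_{t=N}^{T-1}\lambda_t\|y_t-\Theta\phi_t\|_1.\tag{6}$$

Write $\hat\Theta\phi_t=(\hat Py+\hat Qu)_t$ with polynomial matrices $\hat P,\hat Q$ and $\hat P(0)=0$. The estimate $\hat G_k$ consists of the first $2k$ coefficients of $\hat G=(I-\hat P)^{-1}\hat Q$.

**Theorem 3.** *Suppose that Assumptions 1–3 hold with $p<1/2$. There are absolute constants $c_1,c_2$ such that, if*
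$$T\ge\frac{c_2\,(m+r)^2\,\Lambda^5}{(1-\rho)^3\,(1-2p)^2\,(1-p)^{3e}},\tag{7}$$
*then $\|\hat G_k-G_k^*\|_F\le\epsilon$ with probability at least $1-\delta$.*

### B. Analysis of the Estimation Error

The main difficulty is excitation. When $pe>1$, the adversary controls more than one scalar per step on average, and it may try to keep the regressors near a hyperplane. Causality limits its success.

**Lemma 6 (Approximate cancellation).** *Let $v\in\mathbb R^L$ be Gaussian, with any mean and with covariance determinant at least $\sigma^{2L}$. Let $z$ be a causal correction of $v$ with $K$ subspaces, each of dimension at most $e$. For every $p<1$ and $\alpha\in(0,1]$,*
$$\mathbb E\|z\|_2^\alpha\ge\tfrac14\,q^{eK/L}\sigma^\alpha.$$

*Proof.* See Appendix E. ∎

The lemma is related to the mean-square limits on control over lossy channels [18]. What matters here is that its constant does not deteriorate as $\alpha\to0$, so it yields a lower bound in probability.

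We now prepare the proof of Theorem 3, assuming (7) throughout. By Markov's inequality, with probability at least $1-\delta/4$, the vectors $x_0$, $w_t$ and $u_t$ for $t<T$ all have norm at most $12\Gamma$. Replacing $x_0$ and $b_t$ by zero when they exceed this bound does not change the data on that event. At a total cost of $\delta/4$, we may therefore assume that $\|x_0\|_2,\|w_t\|_2\le12\Gamma$ always, and work on the event
$$\mathcal E=\{\|u_t\|_2\le12\Gamma\text{ for all }t<T\}.$$

The rows of $\hat\Theta-\Theta^*$ lie in $\mathcal B=[-2R^8,2R^8]^d$. For $\theta\in\mathbb R^d$, write $\theta^T\phi_t=(\theta_yy+\theta_uu)_t$ with polynomial rows $\theta_y,\theta_u$, and put
$$g_\theta=\theta_yG+\theta_u.$$

Condition (7) gives $k,d\le T\le\Gamma$. By stability, there is $Z=\Gamma^{c_0}$, with $c_0$ absolute and independent of $c_1$, such that
$$T\le Z,\qquad\|\theta\|_2\le Z\ \text{ on }\mathcal B,\qquad\|\phi_t\|_2\le Z\ \text{ and }\ \|\eta_t\|_2\le ZW^{-3}\ \text{ on }\mathcal E.$$
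We let $Z$ absorb the finitely many other factors of size $\Gamma^{O(1)}$ that appear below. We then choose $c_1$ large. In particular, $W\ge Z^4$.

Fix a $W^{-3}$-net $\mathcal N\subset\mathcal B$ in the Euclidean norm with $|\mathcal N|\le\exp(4d\Lambda)$. Call a time $t$ *active* for $\theta$ if $|\theta^T\phi_t|>2Z/W$. Set
$$T_0=\frac{384\,d^2\Lambda^2}{(1-2p)^2},\qquad\beta=\frac{\epsilon}{4kmr(1+rR^8)^{2k}}\ge\Gamma^{-O(k)}.$$

**Lemma 7.** *On $\mathcal E$, outside an event of probability $\delta/4$, every $\theta\in\mathcal N$ within distance $W^{-3}$ of a row of $\hat\Theta-\Theta^*$ has at most $T_0$ active times.*

**Lemma 8.** *On $\mathcal E$, outside an event of probability $\delta/4$, the following holds for every $\theta\in\mathcal N$. If one of the first $2k$ coefficients of $g_\theta$ has an entry of magnitude at least $\beta$, then $\theta$ has more than $T_0$ active times.*

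*Proof.* See Appendices F and G. ∎

*Proof of Theorem 3.* With probability at least $1-\delta$, the reduction above and both lemmas apply. Approximate each row of $\hat\Theta-\Theta^*$ by a point $\theta\in\mathcal N$. The two lemmas show that the first $2k$ coefficients of $g_\theta$ have entries smaller than $\beta$ in magnitude. Passing from $\theta$ to the row changes these entries by at most $ZW^{-3}\le\beta$.

Write $\Theta^*\phi_t=(P_*y+Q_*u)_t$. We have shown that the first $2k$ coefficients of
$$Y=(\hat P-P_*)G+(\hat Q-Q_*)$$
have entries of magnitude at most $2\beta$.

Apply (5) to an attack-free impulse response, extended by zero to negative times. There $\eta_t=0$ for $t\le N$, so $G\equiv P_*G+Q_*$ modulo $\zeta^{2k}$. Consequently,
$$(I-\hat P)(\hat G-G)\equiv Y\pmod{\zeta^{2k}}.$$

Let $a_t$ be the largest absolute entry of the $t$th coefficient of $\hat G-G$. For $t<2k$, the last relation gives
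$$a_t\le2\beta+rR^8\sum_{j<t}a_j,$$
and hence $a_t\le2\beta(1+rR^8)^t$. The matrix $\hat G_k-G_k^*$ has $2kmr$ entries, so its Frobenius norm is at most $\epsilon$. ∎

**Remark 3.** The attack probability in Theorem 3 is not tied to $k$, $\epsilon$ or $\rho$. The order $n$ does not appear in (7), and the size of the attacks enters only logarithmically. The bound $p<1/2$ is necessary, since the attacks in Theorem 2(a) have bounded first moments. Example 2 below shows that a factor $(1-p)^{-e}$ is also necessary. We have not optimized the exponents.

## VI. Retrieving the True System

Balanced truncations are computed from the infinite Hankel matrix $\mathcal H=(CA^{i+j}B)_{i,j\ge0}$. Under Theorem 1, this matrix is recovered exactly. The same is therefore true of a minimal realization [19] and of the balanced truncations of every order, up to their usual non-uniqueness.

Under Theorem 3, let $\hat{\mathcal H}$ be the $k\times k$ block Hankel matrix built from $\hat G_k$, padded with zeros.

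**Corollary 2.** *In the setting of Theorem 3, take $k=\lceil\log(R^4/\epsilon)/(1-\rho)\rceil$. With probability at least $1-\delta$,*
$$\|\mathcal H-\hat{\mathcal H}\|_2\le(1+\sqrt k)\,\epsilon.$$

*Proof.* We split the error as in [1, Thm. 4]. Each of the $k$ block rows of the leading part is a submatrix of $G_k^*-\hat G_k$. This part therefore has norm at most $\sqrt k\,\epsilon$. The remaining blocks lie on the antidiagonals $i+j\ge k$, and contribute at most
$$\sum_{l\ge k}\|CA^lB\|_2\le R^4\rho^k\le\epsilon.\qquad∎$$

At any fixed $p<1/2$, the whole Hankel matrix is thus learned from a number of samples that is polylogarithmic in the inverse accuracy.

## VII. Examples

**Example 1 (Thresholds).** Consider a generic system with the dimensions used in the experiments of [1], namely $n=300$, $m=6$ and $r=9$. If $E=I_{300}$, then $\ell=34$, and exact recovery is possible precisely when $p<1/35$. If the attack enters through a generic unknown subspace of dimension $e\le9$, the threshold is $1/2$. For $e\le8$ and stable $A$, the linear program (6) also attains it. By comparison, the separability condition of [4] generically fails for every $s\ge2$ as soon as $e\ge5$.

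**Example 2 (Sample size).** Let $n=r=e$, $m=1$, $\gamma=1$, $C=E=I_n$, $B=\mathbf e_1$, $D=0$ and $x_0=0$. Let $A$ be one half of the lower shift matrix, and let $A'=A+\frac14\mathbf e_n\mathbf e_n^T$. In both systems, let every attack set the next state to zero. Assumptions 2 and 3 hold with $M_1=I$, $M_2=0$, $\rho=3/4$ and $R=4$.

The last state coordinate stays at zero until $n$ consecutive times pass without an attack. Hence the two trajectories coincide with probability at least $1-Tq^e$. On the other hand,
$$\|(A')^nB-A^nB\|_2=2^{-n-1}.$$
Take $k=n+1$ and $\epsilon=2^{-n-3}$. An estimator that is $\epsilon$-accurate with probability $3/4$ for both systems needs
$$T\ge\tfrac12(1-p)^{-e}.$$
For fixed $p$, all other factors in (7) are polynomial in $e$ for this family. So the exponential dependence on $e$ in Theorem 3 cannot be removed. Since $\kappa=1$ here, neither can the exponential dependence on $n$ in Theorem 1.

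## VIII. Conclusion

We have shown that a partially observed linear system can be identified exactly whenever $p<1/(\kappa+1)$, and that this threshold is sharp for every attack width $\kappa$. For left-invertible channels the threshold is $1/2$, as it is under full observation. For stable systems with an unknown-input observer, a linear program attains this threshold without an error floor. Two questions remain open: whether a comparably efficient method exists for channels with unstable zeros, and what accuracy is optimal when persistent noise accompanies the attacks.

## Appendix

### A. Proofs of Lemmas 1 and 2

For Lemma 1(a), the determinant is the product of the successive linear prediction error variances. Each is at least the error variance given the infinite past. By the Szegő–Kolmogorov formula [20, Sec. 5.8], that variance equals $\mathfrak m(f)^2$.

For Lemma 1(b), the function $\log|f/Z|$ is subharmonic and nonpositive on the unit disk. The Poisson kernel at radius $1/2$ is at least $1/3$. Hence $|f|\le Z(\mathfrak m(f)/Z)^{1/3}$ on the circle $|\zeta|=1/2$, and Cauchy's estimate gives the claim.

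For Lemma 2, rescale so that $b=1$ and put $s=1-2p$. Hoeffding's lemma and $X_t^2\le X_t$ give
$$\mathbb E\big[\exp(-s(1-2\xi_t)X_t)\mid\text{past}\big]\le\exp(-s^2X_t/2).$$
Therefore $\exp\big(\sum_t[s^2X_t/2-s(1-2\xi_t)X_t]\big)$ has mean at most one. Markov's inequality finishes the proof. ∎

### B. Proof of Lemma 3

Choose $\operatorname{rank}H$ independent columns of $H$ and complete them to an invertible $r\times r$ rational matrix. Let $\Psi$ be its inverse, multiplied by a common denominator. Each row of $\Psi H$ has at most one nonzero entry in the chosen columns, and so at most $1+e-\operatorname{rank}H$ nonzero entries in total. This proves one bound.

For the other, write $CA^\ell=\sum_{i=1}^\ell P_iCA^{\ell-i}$ and let $\Psi=I-\sum_iP_i\zeta^i$. This matrix is nonsingular. The coefficients of $\Psi H$ beyond degree $\ell$ vanish, so its entries lie in the span of $\zeta,\dots,\zeta^\ell$. Hence $\kappa\le\ell$.

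Now let $\psi$ have width at most $\kappa$. Then $\mathcal K=\{w\in\mathbb R^e:\psi Hw=0\}$ has codimension at most $\kappa$. Let $H'=\zeta C(I-\zeta A)^{-1}E'$ be the restriction of $H$ to $\mathcal K$. The left kernel of $H'$ contains $\psi$, and every polynomial row in it has width at most $\kappa$.

If $H'=0$, this kernel is spanned by constant rows. Otherwise, by Cramer's rule, it is spanned by rows whose nonzero entries are minors of $H'$, up to sign. The minor with rows $\mathcal I$ and columns $\mathcal J$, multiplied by $\det(I-\zeta A)$, equals
$$\det\begin{bmatrix}I-\zeta A&\zeta E'_{\mathcal J}\\-C_{\mathcal I}&0\end{bmatrix}.$$
This is a polynomial of degree at most $n$, because $\zeta$ occurs only in the first $n$ rows. Thus $\psi$ lies in the span of rows of width at most $\kappa$ and degree at most $n$. ∎

### C. Proof of Lemma 4

We bound the optimal success probability by a potential defined on subspaces.

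*Step 1: Pivots and the potential.* The order of a nonzero series is the index of its first nonzero coefficient. For a subspace $U\subseteq\mathbb R^K$, let $\operatorname{piv}U$ be the set of orders of its nonzero elements. This set grows with $U$. By Gaussian elimination, $|\operatorname{piv}U\cap[0,j]|$ is the dimension of the projection of $U$ onto the coordinates $0,\dots,j$.

Enlarge $\mathcal S$ so that its dimension is $\kappa$. Let $d_1<\dots<d_\kappa$ be the orders of its nonzero elements. Then
$$\mathcal P_\tau:=\operatorname{piv}\mathcal S_\tau=\{\tau+d_1,\dots,\tau+d_\kappa\}\cap[0,K).$$
Define
$$c_\tau(x)=|\{i:\tau+d_i\le x\}|,\qquad a_\tau(x)=\frac{c_\tau(x)}{c_\tau(x)+1},\qquad\Phi_\tau(U)=\prod_{x\in\operatorname{piv}U}a_\tau(x).$$
The number $c_\tau(x)$ counts the remaining times at which an attack can have its first effect at position $x$.

The weight $a_\tau(x)$ is nondecreasing in $x$ and is at most $\kappa/(\kappa+1)$. When $\tau$ increases by one, only the weights on $\mathcal P_\tau$ change. The weight at $\tau+d_i$ falls from $i/(i+1)$ to $(i-1)/i$.

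*Step 2: A scalar inequality.* We claim that every $\mathcal J\subseteq\{1,\dots,\kappa\}$ satisfies
$$q\prod_{i\in\mathcal J}\frac{i-1}{i}+p\le\prod_{i\in\mathcal J}\frac{i}{i+1}.\tag{8}$$
The left side is nondecreasing in $p$, so take $p=1/(\kappa+1)$. Denote the left and right products by $b$ and $a$. We must show that $\kappa b+1\le(\kappa+1)a$.

Equality holds for the empty set. Suppose that the inequality holds for $\mathcal J$, and add an element $i$ smaller than all those in $\mathcal J$. Since $\mathcal J\subseteq\{i+1,\dots,\kappa\}$, telescoping gives $(\kappa+1)a\ge i+1$. Therefore
$$\kappa b\,\frac{i-1}{i}+1\le(\kappa+1)a\,\frac{i-1}{i}+\frac1i\le(\kappa+1)a\Big(\frac{i-1}{i}+\frac1{i(i+1)}\Big)=(\kappa+1)a\,\frac{i}{i+1}.$$
This proves (8) by induction.

*Step 3: The effect of one attack.* We claim that $U\subseteq U_1+\mathcal S_\tau$ implies
$$\Phi_{\tau+1}(U_1)\le\prod_{x\in\operatorname{piv}U\setminus\mathcal P_\tau}a_\tau(x).\tag{9}$$
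Let $U_2=U_1+\mathcal S_\tau$. The dimension of a projection is subadditive, and $\mathcal P_\tau\subseteq\operatorname{piv}U_2$. Hence, for every $j$,
$$|(\operatorname{piv}U_2\setminus\mathcal P_\tau)\cap[0,j]|\le|\operatorname{piv}U_1\cap[0,j]|.$$
So the $i$th smallest element of $\operatorname{piv}U_2\setminus\mathcal P_\tau$ is at least the $i$th smallest element of $\operatorname{piv}U_1$. The weights are nondecreasing and lie in $[0,1]$, which gives
$$\Phi_{\tau+1}(U_1)\le\prod_{x\in\operatorname{piv}U_2\setminus\mathcal P_\tau}a_{\tau+1}(x).$$
Now (9) follows, because $\operatorname{piv}U\subseteq\operatorname{piv}U_2$ and $a_{\tau+1}=a_\tau$ off $\mathcal P_\tau$.

*Step 4: Backward induction.* For $z\in\mathbb R^K$, let $V_K(z)$ be one if $z=0$ and zero otherwise. Define
$$V_\tau(z)=qV_{\tau+1}(z)+p\max_{h\in\mathcal S_\tau}V_{\tau+1}(z+h).$$
Each $V_\tau$ takes finitely many values, so the maximum is attained. By causality, the conditional probability given $\mathcal G$ that a correction of $v$ vanishes is at most $V_0(v)$.

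We construct finite, deterministic families $\mathcal U_\tau$ of subspaces with the following property: every $z$ belongs to some $U\in\mathcal U_\tau$ with $V_\tau(z)\le\Phi_\tau(U)$. The family $\mathcal U_K=\{\{0\},\mathbb R^K\}$ has this property. Let
$$\mathcal U_\tau=\{U_0\cap(U_1+\mathcal S_\tau):U_0,U_1\in\mathcal U_{\tau+1}\}.$$

Given $z$, choose a maximizing $h$. Choose $U_0\ni z$ and $U_1\ni z+h$ by the induction hypothesis. Then $z\in U:=U_0\cap(U_1+\mathcal S_\tau)$.

Since $U\subseteq U_0$, we have $\Phi_{\tau+1}(U_0)\le\Phi_{\tau+1}(U)$. Put $\mathcal J=\{i:\tau+d_i\in\operatorname{piv}U\}$. Using (9) and then (8),
$$V_\tau(z)\le\Big(q\prod_{i\in\mathcal J}\frac{i-1}{i}+p\Big)\prod_{x\in\operatorname{piv}U\setminus\mathcal P_\tau}a_\tau(x)\le\Phi_\tau(U).$$
This completes the induction.

By the density assumption, $v$ almost surely avoids the finitely many members of $\mathcal U_0$ whose dimension is less than $L$. Every other member has $\Phi_0(U)\le(\kappa/(\kappa+1))^L$. Hence $V_0(v)\le(\kappa/(\kappa+1))^L$ almost surely. ∎

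### D. Proof of Lemma 5

Consider the stacked vectors $(u_t,\dots,u_{t-2n})$ for $m(2n+1)$ consecutive values of $t$, beginning at some $t_0\ge2n$. Their determinant is a polynomial in the inputs. It is not the zero polynomial: placing $\mathbf e_i$ at time $t_0+(i-1)(2n+1)$ for $i=1,\dots,m$, and zero elsewhere, gives a permutation matrix. Thus these vectors almost surely form a basis, for every $t_0$.

We use the identity
$$\chi'(\chi y-Qu)-\chi(\chi'y-Q'u)=(\chi Q'-\chi'Q)u.$$
Its left side vanishes on $[s+n,s+L_0)$, which has $m(2n+1)$ elements. Since $\chi Q'-\chi'Q$ has degree at most $2n$, it must be zero.

It follows that $\chi(\chi'y-Q'u)$ vanishes on $[s+n,s+L)$. The sequence $\chi'y-Q'u$ vanishes on $[s,s+n)$, and $\chi(0)=1$. By induction on $t$, it vanishes on all of $[s,s+L)$. ∎

### E. Proof of Lemma 6

Let $z_0=v$ and $z_{\tau+1}=z_\tau+\xi_\tau h_\tau$. Given a deterministic invertible matrix $X$, let $\Pi$ be the orthogonal projection onto $X\mathcal S_\tau$. Set
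$$X'=(I-\Pi+q^{1/\alpha}\Pi)X,\qquad\text{so that}\qquad|\det X'|\ge q^{e/\alpha}|\det X|.$$
Put $a=\|\Pi Xz_\tau\|_2^2$ and $b=\|(I-\Pi)Xz_\tau\|_2^2$. An attack cannot change the component $(I-\Pi)Xz_\tau$. Conditionally on $\mathcal G$ and $\xi_0,\dots,\xi_{\tau-1}$, we therefore have
$$\mathbb E\|Xz_{\tau+1}\|_2^\alpha\ge q(a+b)^{\alpha/2}+pb^{\alpha/2}\ge(q^{2/\alpha}a+b)^{\alpha/2}=\|X'z_\tau\|_2^\alpha.$$
The second inequality is the reverse Minkowski inequality with exponent $\alpha/2$, applied to the random variables $a(1-\xi_\tau)$ and $b$.

Iterate backward from $X=I$. We obtain a deterministic matrix $X_0$ with
$$|\det X_0|\ge q^{eK/\alpha},\qquad\mathbb E\|z\|_2^\alpha\ge\mathbb E\|X_0v\|_2^\alpha.$$
By the determinant bounds, $X_0v$ has standard deviation at least $s=q^{eK/(\alpha L)}\sigma$ in some unit direction. A Gaussian variable with such a standard deviation and any mean exceeds $s/2$ in magnitude with probability at least $1/2$. Hence $\mathbb E\|X_0v\|_2^\alpha\ge s^\alpha/4$. ∎

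### F. Proof of Lemma 7

For $\theta\in\mathcal N$, let $X_t=\lambda_t|\theta^T\phi_t|$ and $S=\|\theta\|_{\Sigma_T}$. The definition of the weights gives
$$X_t\le\mu\|\theta\|_{\Sigma_t}\le\mu S,\qquad\sum_tX_t^2=S^2-\|\theta\|_2^2.\tag{10}$$
On $\mathcal E$, we also have $S^2\le Z^2+TW^2Z^4\le W^4$.

The variable $X_t$ is a function of $\omega$, the inputs, and $\xi_0,\dots,\xi_{t-2}$. So Lemma 2 applies to $\min\{X_t,\mu S'\}$ and $\xi_{t-1}$, for any fixed $S'$. Use it with $x=6d\Lambda$, for every $\theta\in\mathcal N$ and every power of two $S'\in[1,2W^2]$. The total failure probability is at most $W\exp(-2d\Lambda)\le\delta/4$.

Now let $\theta$ be within $W^{-3}$ of a row $\hat\theta$ of $\hat\Theta-\Theta^*$, and suppose that $S>2Z$. Then (10) yields $\sum_tX_t\ge3S/(4\mu)$. Choose $S'\in[S,2S]$, so that the truncation has no effect. We obtain
$$\sum_t(1-2\xi_{t-1})X_t\ge\frac{3(1-2p)S}{8\mu}-\frac{12d\Lambda\mu S}{1-2p}=\frac32\sqrt{d\Lambda}\,S>1.\tag{11}$$

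The program (6) separates over rows, and $\Theta^*$ is feasible. By (5), replacing the row of $\Theta^*$ by that of $\hat\Theta$ changes the absolute residual at time $t$ by at least $(1-2\xi_{t-1})|\hat\theta^T\phi_t|-2\|\eta_t\|_2$. Optimality therefore implies
$$\sum_t(1-2\xi_{t-1})\lambda_t|\hat\theta^T\phi_t|\le2TZW^{-2}.$$
Replacing $\hat\theta$ by $\theta$ adds at most $TZW^{-2}$. Since $3TZW^{-2}\le1$, this contradicts (11). Hence $S\le2Z$.

By (10), a time with $\lambda_t=W$ is then not active. Every time with $\lambda_t<W$ multiplies $\det\Sigma_t$ by $1+\mu^2$. On $\mathcal E$,
$$\det\Sigma_T\le(1+TW^2Z^2)^d\le W^{3d}.$$
The number of such times is thus at most $6d\Lambda/\mu^2=T_0$. ∎

### G. Proof of Lemma 8

Fix $\theta$ as in the lemma, and write $g_\theta=\sum_ig_i\zeta^i$. Divide $[N,T)$ into $J\ge T/(8N)$ full blocks of length $4N$. Call a block *good* if it contains an active time, or if some input up to its end has norm greater than $12\Gamma$.

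We show that a block $[s,s+4N)$ is good with conditional probability at least $q^{3e}/64$ given $\mathcal F_s$. We may assume that all inputs before $s$ have norm at most $12\Gamma$.

For $t\in[s+2N,s+4N)$, we have
$$\theta^T\phi_t=c_t+\sum_{i=0}^{t-s}g_iu_{t-i}+\sum_{\tau=s}^{t-1}(\theta_yH)_{t-\tau}w_\tau,\tag{12}$$
where $c_t$ is a linear function of $x_s$. Let $z_t$ be the right side of (12) with the first sum restricted to $i\le2N$.

For $i>2N$, we have $\|g_i\|_2\le\Gamma^{O(1)}\rho^N$. So $|z_t-\theta^T\phi_t|\le ZW^{-3}$ whenever the inputs in the block have norm at most $12\Gamma$. We also have $\mathbb E[\|z\|_2\mid\mathcal F_s]\le Z$.

Given $\mathcal F_s$, the vector $z\in\mathbb R^{2N}$ is a causal correction of the Gaussian vector
$$v_t=c_t+\sum_{i\le2N}g_iu_{t-i},$$
with $4N$ subspaces of dimension at most $e$.

Let $f$ be an entry of $\sum_{i\le2N}g_i\zeta^i$ that has a coefficient of index less than $2k$ and magnitude at least $\beta$. Since $|f|\le Z$ on the unit disk, Lemma 1(b) gives
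$$\gamma\,\mathfrak m(f)\ge\sigma:=\frac{\beta^3}{2^{6k}RZ^2}\ge\Gamma^{-O(k)}.$$
The other input coordinates only add to the covariance of $v$. By Lemma 1(a), its determinant is at least $\sigma^{4N}$.

Take $\alpha=1/\log_2(Z/\sigma)\le1/3$, so that $Z^\alpha=2\sigma^\alpha$. Put
$$\sigma_0=\sigma\,(q^{2e}/8)^{1/\alpha},\qquad\pi=\mathbb P(\|z\|_2>\sigma_0\mid\mathcal F_s).$$
Lemma 6 and Hölder's inequality give
$$\tfrac14q^{2e}\sigma^\alpha\le\mathbb E[\|z\|_2^\alpha\mid\mathcal F_s]\le\sigma_0^\alpha+Z^\alpha\pi^{1-\alpha}.$$
Hence $\pi\ge(q^{2e}/16)^{3/2}=q^{3e}/64$.

Since $q>1/2$, we have $\sigma_0\ge\sigma(\sigma/Z)^{2e+3}\ge\Gamma^{-O(ek)}$, where the implied constant does not depend on $c_1$. Recall that $W=\Gamma^{c_1ek}$. For large $c_1$, it follows that $\sigma_0/\sqrt{2N}>3Z/W$. So $\|z\|_2>\sigma_0$ forces $|z_t|>3Z/W$ for some $t$, which makes the block good.

Whether the block is good is determined by $\mathcal F_{s+4N}$. The number of good blocks therefore stochastically dominates a binomial variable with $J$ trials and success probability $q^{3e}/64$. By (7), with $c_2$ large, its mean exceeds $2T_0$.

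Chernoff's bound now gives more than $T_0$ good blocks, except with probability $\exp(-T_0/4)\le\exp(-5d\Lambda)$. On $\mathcal E$, every good block contains an active time. A union bound over $\mathcal N$ leaves a failure probability of at most $\exp(-d\Lambda)\le\delta/4$. ∎
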